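# Equilibrium Selection by Uncoupled Learning with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the selection criteria that noisy learning can deliver when each player's rule depends on no payoffs but her own and the state space is a fixed finite set. For regularly perturbed dynamics of this kind, the attainable criteria are exactly the scoring rules, which add up one penalty per player. Each of them is attainable under every revision process. Without any regularity of the dynamics, we show that if long-run play jumps across a real-analytic hypersurface of games, nondegenerate in each player's payoffs, then the hypersurface is locally of the form $f_1(u_1)+\dots+f_N(u_N)=0$. Consequently, no such dynamics selects the potential maximizer in all three-player weighted potential games. On an open class of $3\times2$ games, none agrees almost everywhere with global games, and none with Harsanyi–Selten risk dominance.

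*Keywords:* Learning in games, stochastic stability, uncoupled dynamics, risk dominance, weighted potential games.

*JEL Classification Numbers:* C72, C73, D83.

## 1 Introduction

Stochastic stability owes much of its appeal to an agreement between very different theories. In $2\times2$ coordination games, the learning models of Kandori, Mailath, and Rob (1993) and Young (1993) lead to the equilibrium that is risk dominant in the sense of Harsanyi and Selten (1988). The same equilibrium is selected by global games (Carlsson and van Damme (1993)). In exact potential games, asynchronous logit response leads to the potential maximizer (Blume (1993, 1997)). These results suggest that simple adaptive behavior might reproduce the conclusions of sophisticated strategic reasoning.

In larger classes of games the agreement breaks down. Young (1993) gives a $3\times3$ counterexample for his dynamics. Alós-Ferrer and Netzer (2010) characterize the stochastically stable states of logit response and show that the potential maximizer can be lost in two ways: players may revise simultaneously, or the potential may be weighted rather than exact. Partial repairs are known. Marden and Shamma (2012) make simultaneous revisions rare, and Alós-Ferrer and Netzer (2015) identify games in which timing is harmless. Okada and Tercieux (2012) treat unweighted local potentials under supermodularity, and modify the logit rule to accommodate weights in $2\times2$ games.

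Each counterexample concerns a particular rule, and leaves open whether a better rule would restore the agreement. If noise may be tailored to the game, the question is empty, as Bergin and Lipman (1996) have shown. We therefore impose two properties of logit response and of many other models. The dynamics is *uncoupled* (Hart and Mas-Colell (2003)), so that no player's rule uses the payoff function of another. It also has *finite memory*, so that one finite state space serves all games with the given strategy sets. We allow arbitrary revision processes, private memories and messages.

In this paper we determine what such dynamics can select. Theorem 1 shows that, for regularly perturbed dynamics, the attainable criteria are exactly the *scoring rules*. Each player attaches penalties to finitely many alternatives on the basis of her own payoffs, and the smallest total wins. Theorem 2, the main result, drops regularity and gives a geometric answer. Consider a real-analytic boundary in the space of games that is nondegenerate in each player's payoffs. Locally, long-run play can be made to jump across it if and only if it has an equation
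$$f_1(u_1)+\dots+f_N(u_N)=0 .$$
Behavior need not depend continuously, or even measurably, on payoffs. Whether a criterion can be learned can nevertheless be tested by differentiation.

Risk dominance in $2\times2$ games passes the test, since it compares products of deviation losses. Exact potential maximization passes as well, so the first failure found by Alós-Ferrer and Netzer can be removed by changing the rule. The second cannot. Theorem 3 shows that no uncoupled dynamics with finite memory selects the potential maximizer in all weighted potential games with three players and two strategies each. It also shows that every such dynamics disagrees with global games, and with risk dominance, on non-null sets of $3\times2$ games. In each case, no long-run probability above one half can be guaranteed.

Earlier impossibility results for uncoupled learning concern whether, or how fast, some equilibrium is reached (Hart and Mas-Colell (2003, 2006), Hart and Mansour (2010)). Ours concern which one is selected. We start from the observation that the waste of a revision tree in Alós-Ferrer and Netzer (2010) is a sum over players. The use of the tree formula to limit what finite automata can do goes back to Leighton and Rivest (1986). The proof of Theorem 2 also borrows a counting argument from Basit, Chernikov, Starchenko, Tao, and Tran (2021), and the separability conditions of Leontief (1947) and of Thomsen (see Debreu (1960)). Our task is to show that learning forces these conditions.

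Section 2 defines the dynamics. Section 3 contains the two characterizations, and Section 4 applies them. Section 5 concludes. The necessity part of Theorem 2 is proved in the Appendix.

## 2 Uncoupled Dynamics with Finite Memory

### 2.1 The Model

Fix players $I=\{1,\dots,N\}$, $N\ge2$, and finite strategy sets $S_i$ with $|S_i|\ge2$. Let $S=\prod_iS_i$. A game is a profile $u=(u_i)_{i\in I}$ of payoff functions $u_i\in\mathbb R^S$. Noise vanishes as a parameter $\beta>0$ tends to infinity.

**Definition 1.** An *uncoupled dynamics with finite memory* has finite sets of states $\Omega$, chance moves $\Xi$, and decisions $A_1,\dots,A_N$. Each state specifies a current profile in $S$. In state $\omega$,

1. a chance move $\xi$ is drawn with probability $q^\beta(\xi\mid\omega)$;
2. the players independently draw decisions $a_i$ with probabilities $p_i^\beta(a_i\mid\omega,\xi;u_i)$;
3. the next state is $\Psi(\omega,\xi,a)$.

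The sets and the map $\Psi$ depend neither on $u$ nor on $\beta$. Payoffs enter only through the displayed argument of $p_i^\beta$.

From now on, "dynamics" has this meaning. We assume that the chain has a unique invariant distribution for each $\beta$ and each game under consideration, and write $\mu_u^\beta$ for the induced distribution on $S$.

Following Young (1993), a dynamics is *regularly perturbed* if each probability in Definition 1 is, as a function of $\beta$, either identically zero or asymptotic to $\kappa e^{-\beta c}$ for some $\kappa>0$ and $c\ge0$. A profile $s$ is *stochastically stable* if $\lim_{\beta\to\infty}\mu_u^\beta(s)>0$.

A *revision process* draws a set $J\subseteq I$ of players who may revise, independently across periods and from a fixed distribution, with $\Pr(i\in J)>0$ for each $i$. Logit response with any revision process is a regularly perturbed dynamics, with $\Omega=S$ and $\xi=J$. Other examples are best reply with mistakes, adaptive play with fixed recall, and the trial-and-error rule of Pradelski and Young (2012), where a benchmark payoff can be stored as the profile that produced it. Rules that consult the opponents' payoffs, such as imitation of the most successful player, are not covered.

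### 2.2 The Invariant Distribution

**Lemma 1.** *For every dynamics there are a finite set $K$ and profiles $(s^k)_{k\in K}$, independent of $u$ and $\beta$, and functions $m^\beta_{ik}\ge0$ such that*
$$\mu_u^\beta(s)=\frac{\sum_{k:\,s^k=s}\prod_i m^\beta_{ik}(u_i)}{\sum_{k\in K}\prod_i m^\beta_{ik}(u_i)}. \tag{1}$$
*If the dynamics is regularly perturbed, each $m_{ik}^\beta(u_i)$ is identically zero or asymptotic to a positive multiple of $e^{-\beta c_{ik}(u_i)}$, with $c_{ik}(u_i)\ge0$.*

*Proof.* We use the Markov chain tree theorem (Freidlin and Wentzell (1998, Ch. 6), Leighton and Rivest (1986)). If the invariant distribution is unique, the probability of $\omega$ is proportional to the sum, over spanning trees directed towards $\omega$, of the product of the transition probabilities along the tree. These sums are not all zero. In our case the probability of a transition from $\omega$ to $\omega'$ is
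$$\sum_{(\xi,a):\,\Psi(\omega,\xi,a)=\omega'}q^\beta(\xi\mid\omega)\prod_ip_i^\beta(a_i\mid\omega,\xi;u_i).$$
Let $K$ be the set of rooted trees in which each edge is marked with a pair $(\xi,a)$ that produces it. Let $s^k$ be the profile at the root of $k$. Expand the products, collect the factors of player $i$ in $m_{ik}^\beta$, and assign the chance factors to player 1. ■

## 3 Stochastic Stability

### 3.1 A Characterization

Let $\mathcal G$ be any set of games. A *criterion* $\Phi$ assigns a nonempty set $\Phi(u)\subseteq S$ to each $u\in\mathcal G$.

**Definition 2.** A criterion is a *scoring rule* if there are a finite set of labels $K$, profiles $(s^k)_{k\in K}$ and penalties $c_{ik}:\mathbb R^S\to[0,\infty]$ such that, for each $u\in\mathcal G$, the totals $C_k(u)=\sum_ic_{ik}(u_i)$ are not all infinite and
$$\Phi(u)=\{s^k: k\text{ minimizes }C_k(u)\}.$$

Several labels may carry the same profile. Real penalties of either sign can also be used, since each player can subtract her smallest one.

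**Theorem 1.** *The following are equivalent.*

*(i) There is a regularly perturbed uncoupled dynamics with finite memory whose set of stochastically stable profiles is $\Phi(u)$ for every $u\in\mathcal G$.*

*(ii) $\Phi$ is a scoring rule.*

*In that case, (i) can be achieved under all revision processes by the same behavioral rules, which use only own payoffs and a finite public record of past play.*

*Proof.* Assume (i). Take the exponents $c_{ik}$ from Lemma 1, with $c_{ik}=\infty$ for a factor that is identically zero. The terms of (1) that keep positive weight in the limit are exactly those that minimize $C_k(u)$. This gives (ii).

Assume (ii). The public record consists of a convention $z\in S$, a label $k$, and a stage $j\in\{0,\dots,N\}$.

- At a stage $j\ge1$, all players other than $j$ keep their strategies. If player $j$ may revise, she changes her strategy with probability $e^{-\beta(1+c_{jk}(u_j))}$. If no change is observed, the record moves to stage 0. If a change is observed and $j<N$, it moves to stage $j+1$. If a change is observed and $j=N$, the convention becomes $s^k$ and the record moves to stage 0.
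- At stage 0, each player $i$ who may revise adopts $z_i$. Once the resulting profile is $z$, the label advances in a fixed cyclic order and a new round starts at stage 1.

This dynamics is regularly perturbed. Whatever has happened before, a round on label $k$ ends in its adoption with probability
$$\alpha_k=e^{-\beta(N+C_k(u))}\prod_i\Pr(i\in J).$$
Fix a label with $\alpha_k>0$. The state that starts the round after its adoption is accessible from every state, so the invariant distribution is unique.

All $\alpha_k$ tend to zero. Hence, in the long run, the label most recently adopted at the start of a round is $k$ with probability $(1+o(1))\alpha_k/\sum_l\alpha_l$. With probability at least $1-e^{-\beta}$, a round lasts exactly two periods, both spent at $z$. Otherwise its expected length is bounded independently of $\beta$. Therefore $\mu_u^\beta$ converges to the distribution of $s^k$ for $k$ uniform on the minimizers of $C_k(u)$. ■

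*Example 1.* In a $2\times2$ coordination game, the risk-dominant equilibrium has the larger product of deviation losses. Taking logarithms gives a scoring rule.

*Example 2.* A function $\rho$ on $S$ is a *weighted potential* (Monderer and Shapley (1996)) if there are weights $w_i>0$ with
$$u_i(s_i',s_{-i})-u_i(s)=w_i\,[\rho(s_i',s_{-i})-\rho(s)]\quad\text{for all }i,s,s_i'.$$
It is *exact* if all weights equal 1. In that case, move from a fixed profile $s^0$ to $s$ one player at a time. This writes $\rho(s)-\rho(s^0)$ as a sum of one payoff difference per player. Exact potential maximization is thus a scoring rule, and can be learned under every revision process.

*Remark 1.* If one player's payoff function identifies the game within $\mathcal G$, as in a class of symmetric games, every criterion is a scoring rule. The same holds if $\mathcal G$ is finite: use labels $(u',s)$ with $s\in\Phi(u')$, and charge player $i$ a penalty of 1 when $u_i\ne u_i'$. Restrictions arise when one dynamics must serve infinitely many games whose payoffs vary independently across players.

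### 3.2 An Additivity Result

Theorem 1 does not by itself tell us whether a given criterion is attainable, because the penalties are arbitrary functions and the number of labels is unrestricted. It also leaves out dynamics that are not regularly perturbed. The next result addresses both points.

Let the payoff function of player $i$ be parametrized injectively by $\theta_i$ in an open subset $\Theta_i$ of a Euclidean space. The parameter may be $u_i$ itself. Let $F$ be a function on $\Theta=\prod_i\Theta_i$, and write $\nabla_iF$ for its gradient in $\theta_i$.

**Definition 3.** A dynamics *separates* $F$ on an open set if there are $S^+\subseteq S$ and numbers $0<\underline p<\overline p<1$ such that, for Lebesgue almost every $\theta$ in that set,
$$F(\theta)>0\ \Rightarrow\ \liminf_{\beta\to\infty}\mu_\theta^\beta(S^+)>\overline p,\qquad F(\theta)<0\ \Rightarrow\ \limsup_{\beta\to\infty}\mu_\theta^\beta(S^+)<\underline p .$$

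A dynamics that selects different profiles on the two sides of $\{F=0\}$ separates $F$. The definition asks for much less, namely a jump of some fixed size in a long-run probability.

**Theorem 2.** *Let $F$ be real-analytic, with $F(\theta^0)=0$ and $\nabla_iF(\theta^0)\ne0$ for every $i$. The following are equivalent.*

*(i) Some uncoupled dynamics with finite memory separates $F$ on a neighborhood of $\theta^0$.*

*(ii) There are real-analytic functions $f_i$ with nonzero gradients such that, on a neighborhood of $\theta^0$,*
$$\operatorname{sgn}F(\theta)=\operatorname{sgn}\big(f_1(\theta_1)+\dots+f_N(\theta_N)\big).$$

To see that (ii) implies (i), take two labels carrying distinct profiles, with penalties $\max\{-f_i,0\}$ and $\max\{f_i,0\}$. By Theorem 1, the first profile can be selected where $F>0$ and the second where $F<0$. The converse is proved in the Appendix.

Analyticity is a mild requirement here. If a criterion is defined by polynomial inequalities in the payoffs, its boundaries are analytic outside a set of lower dimension.

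Under (ii), $F$ and $\sum_if_i$ vanish on the same hypersurface, so their gradients are parallel along it. This gives a convenient test.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that (i) holds. Then, on $\{F=0\}$ near $\theta^0$, the line spanned by $\nabla_iF(\theta)$ depends only on $\theta_i$.*

Thus, along the boundary, the rate at which one of a player's payoffs trades off against another cannot depend on the payoffs of her opponents.

## 4 Three Criteria That Cannot Be Learned

### 4.1 Weighted Potential Maximizers

*Example 3.* Three players have strategies $\{0,1\}$. Players 1 and 2 each interact with player 3:
$$u_1=s_1(s_3-x_1),\qquad u_2=s_2(s_3-x_2),\qquad u_3=s_3(y_1s_1+y_2s_2-y_0).$$
The parameters satisfy $x_1,x_2\in(0,1)$, $y_1,y_2>0$ and $0<y_0<y_1+y_2$. The function
$$\rho=y_1s_1(s_3-x_1)+y_2s_2(s_3-x_2)-y_0s_3$$
is a weighted potential, with weights $(1/y_1,1/y_2,1)$. The pure equilibria are $(0,0,0)$ and $(1,1,1)$, and both are strict. Their difference in potential is
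$$F(x,y)=y_1(1-x_1)+y_2(1-x_2)-y_0. \tag{2}$$
The unique potential maximizer is $(1,1,1)$ if $F>0$, and $(0,0,0)$ if $F<0$.

*Remark 2.* Three players and local interaction are used for a reason. For a function $v$ on $S$, let $\delta(v)$ be the largest absolute value obtained by differencing $v$ once in each player's strategy. In a weighted potential game, $\delta(u_i)=w_i\delta(\rho)$. If $\delta(\rho)>0$, dividing each $u_i$ by $\delta(u_i)$ gives an exact potential game with the same maximizers, and Example 2 applies. If $N=2$ and $\delta(\rho)=0$, then $\rho=\rho_1(s_1)+\rho_2(s_2)$, and $w_1\rho_1+w_2\rho_2$ is already an exact potential with the same maximizers. For two players, weighted potential maximization is therefore a scoring rule. With $N\ge3$ and pairwise interactions, $\delta(\rho)=0$ and this normalization is unavailable.

### 4.2 Global Games and Risk Dominance

*Example 4.* Let $S_1=\{0,1,2\}$ and $S_2=\{0,1\}$. Write
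$$g_j(s_2)=u_1(j,s_2)-u_1(j-1,s_2),\qquad e(s_1)=u_2(s_1,1)-u_2(s_1,0)$$
for the gains from moving up one step. Let $\mathcal G^*$ be the open set of games with
$$g_2(0)<g_1(0)<0<g_2(1)<g_1(1),\qquad e(0)<e(1)<e(2),\qquad e(0)<0<e(2).$$
These games are supermodular, payoffs are concave in the own strategy, and $(0,0)$ and $(2,1)$ are strict equilibria. Put
$$x_j=\frac{-g_j(0)}{g_j(1)-g_j(0)},\qquad y_j=e(j)-e(j-1)\quad(j=1,2),\qquad y_0=-e(0).$$
Then $0<x_1<x_2<1$, and the maps $u_1\mapsto x$ and $u_2\mapsto y$ have surjective derivatives.

We use the following known result. Consider a finite supermodular game with payoffs concave in the own strategy. Suppose that each one-step move changes a function $\rho$ by a positive multiple of the mover's payoff change, where the multiple depends only on the mover and the step. Then a unique maximizer of $\rho$ is the global-game selection for every noise distribution (Frankel, Morris, and Pauzner (2003)). It is also robust to incomplete information (Morris and Ui (2005)).

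In $\mathcal G^*$ the function $\rho(s)=\sum_{1\le j\le s_1}y_j(s_2-x_j)-y_0s_2$ has this property. Global games therefore select $(2,1)$ if $F>0$ and $(0,0)$ if $F<0$, with $F$ as in (2).

*Example 5.* We now compute risk dominance between the same two equilibria. Harsanyi and Selten (1988, Ch. 5) first restrict the game to the smallest strategy sets that contain both equilibria and are closed under best replies to mixtures. In $\mathcal G^*$ this is the whole game. The prior $\pi_i$ is the distribution of player $i$'s best reply when she assigns a uniformly distributed probability to one of the opponent's two equilibrium strategies, and the rest to the other. One then follows the equilibria of the games with payoffs $(1-t)u_i(s_i,\pi_{-i})+tu_i(s)$ from $t=0$ to $t=1$. If this path is unique and ends at one of the two equilibria, that equilibrium is risk dominant.

Let $\tau=y_0/(y_1+y_2)$. Under the prior, $s_1\ge j$ has probability $1-x_j$ and $s_2=1$ has probability $1-\tau$. With $\lambda=t/(1-t)$, the gain of player 1 from step $j$ and the gain of player 2 have the signs of
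$$1-\tau-x_j+\lambda(s_2-x_j)\qquad\text{and}\qquad F+\lambda e(s_1).$$

Consider games near the one with $g_j(s_2)=s_2-x_j$, $x=(0.26,0.5)$ and $(y_0,y_1,y_2)=(0.6,0.5,0.5)$. In that game $F=0.02$ and $e(1)=-0.1$. The path starts at $(1,1)$ and stays there until $\lambda$ reaches the smaller of
$$\lambda_1=\frac{x_2+\tau-1}{1-x_2},\qquad\lambda_2=\frac{F}{y_0-y_1}.$$
Both equal $0.2$ in the reference game. For $\lambda$ near $0.2$, step 1 is profitable whatever player 2 does.

If $\lambda_1<\lambda_2$, player 1 moves to 2 and the path remains at $(2,1)$. If $\lambda_2<\lambda_1$, player 2 moves to 0, player 1 later follows, and the path ends at $(0,0)$. The difference $\lambda_2-\lambda_1$ has the sign of
$$G(x,y)=y_2(1-x_2)^2-y_1x_1(1-x_2)-\frac{y_0(y_0-y_1)}{y_1+y_2}. \tag{3}$$
Near the reference game, $(2,1)$ is thus risk dominant if $G>0$, and $(0,0)$ if $G<0$.

### 4.3 An Impossibility Result

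**Theorem 3.** *Let $s^*(u)$ denote one of the following, wherever it is uniquely defined:*

*(a) the weighted potential maximizer, in the three-player games of Example 3;*

*(b) the global-game selection, in the open set $\mathcal G^*$ of $3\times2$ games;*

*(c) the risk-dominant equilibrium, in $\mathcal G^*$.*

*For every uncoupled dynamics with finite memory and every $\varepsilon\in(0,\frac12)$, the set of games with*
$$\liminf_{\beta\to\infty}\mu_u^\beta(s^*(u))\le\tfrac12+\varepsilon$$
*is not a null set. Null sets refer to Lebesgue measure on the parameters $(x,y)$ in case (a), and on all payoffs in cases (b) and (c).*

*Proof.* Suppose the set is null. Then the dynamics separates $F$ in cases (a) and (b), and separates $G$ near the reference game in case (c).

In cases (a) and (b), $F$ vanishes at $x=(0.26,0.5)$, $y=(0.62,0.5,0.5)$, and its gradient in each player's parameters is nonzero. Hold the last player's payoffs fixed and move $x$ along the line $F=0$. The vector $\nabla_yF=(-1,1-x_1,1-x_2)$ changes direction, contrary to Corollary 1.

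In case (c), $G=0$ and $\partial G/\partial y_0\ne0$ in the reference game. Hold $u_1$ fixed and vary $y_2/y_1$, adjusting $y_0$ to keep $G=0$. The nonzero vector
$$\nabla_xG=\big(-y_1(1-x_2),\ y_1x_1-2y_2(1-x_2)\big)$$
changes direction, again contrary to Corollary 1.

In cases (b) and (c), a change of direction in $y$ or $x$ implies one in $u_2$ or $u_1$, because the derivatives of $u_2\mapsto y$ and $u_1\mapsto x$ are surjective. ■

The constant $\frac12$ cannot be lowered. The dynamics of Theorem 1 with two labels and zero penalties gives each of the two strict equilibria probability $\frac12$ in the limit. By Example 1 and Remark 2, the sizes of the games cannot be reduced either.

## 5 Conclusions

Regularly perturbed uncoupled learning with finite memory selects by adding up individual penalties, and every criterion of that form can be learned under every revision process. Even without regularity, long-run play can jump across a nondegenerate analytic boundary only if the boundary is locally additive. Learning can agree with risk dominance and global games in $2\times2$ games because their common boundary is additive there. One more strategy is enough to destroy this property.

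The results concern a state space that is fixed in advance. They do not cover memory that grows as noise vanishes, or sample and population sizes that are chosen after the game is known. They also give no uniform lower bound on the measure of the set of games on which a dynamics fails.

## A Proof of Theorem 2

We show that (i) implies (ii). Lemma 2 replaces the dynamics by a combinatorial property of $F$. Lemmas 3 and 4 show that this property lets any proper group of players affect the sign of $F$ only through one number. That suffices unless $N=3$, a case which needs Lemma 5. Notation introduced within a proof is local to it.

**Definition 4.** A function $F$ on a product $\Theta_1\times\dots\times\Theta_n$ is *tame* if there is an integer $L$ with the following property. For all finite sets $Y_i\subseteq\Theta_i$ there are sums $D^l(\theta)=\sum_if_i^l(\theta_i)$, $l=1,\dots,L$, nowhere zero on $Y=\prod_iY_i$, such that whenever $\theta,\theta'\in Y$ and $F(\theta)>0>F(\theta')$, some $D^l$ has opposite signs at $\theta$ and $\theta'$.

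The sums may depend on the sets $Y_i$, but $L$ may not. Tameness depends only on the sign of $F$. It is preserved when $F$ is replaced by $-F$, when the factors are restricted or separately reparametrized, and when several factors are merged into one.

**Lemma 2.** *If a dynamics separates $F$ on a product of open sets, then $F$ is tame there.*

*Proof.* Fix finite sets $Y_i$. Move each element of each $Y_i$ by an independent random vector, uniform on a ball so small that no nonzero value of $F$ on $Y$ changes sign. Almost surely, no point of the new product belongs to the exceptional null set of Definition 3. It suffices to construct the sums on the new product, so we call it $Y$ again.

Since $Y$ is finite, there is a single $\beta$ such that on $Y$ we have $\mu_\theta^\beta(S^+)>\overline p$ where $F>0$, and $\mu_\theta^\beta(S^+)<\underline p$ where $F<0$. Let $M_+$ be the sum of the terms in the denominator of (1) with $s^k\in S^+$. Let $M_-$ be the sum of the other terms, multiplied by the geometric mean of $\overline p/(1-\overline p)$ and $\underline p/(1-\underline p)$. There is $\kappa>1$, depending only on $\underline p$ and $\overline p$, such that on $Y$
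$$F>0\ \Rightarrow\ M_+>\kappa M_-,\qquad F<0\ \Rightarrow\ M_->\kappa M_+.$$

Choose an integer $r$ with $\kappa^r>R:=(r+1)^{|K|}$. By the multinomial theorem, each of $M_+^r$ and $M_-^r$ is a sum of $R$ terms, some possibly zero. Each term is a product of one nonnegative function per player. Where $F>0$, the largest term of $M_+^r$ is at least $M_+^r/R>M_-^r$, so it exceeds every term of $M_-^r$. Where $F<0$, the roles are reversed.

These are finitely many strict inequalities. They survive a small change in the values of the factors, which we choose so that all factors are positive and no two terms tie on $Y$. Take as the sums $D^l$ the logarithms of the ratios of a term of $M_+^r$ to a term of $M_-^r$. Their signs determine which side has the largest term, and their number $R^2$ does not depend on $Y$. ■

The next lemma is a case of the incidence bound of Basit et al. (2021); see also Tomon and Zakharov (2021). We include the short argument.

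**Lemma 3.** *The function $H(p,p')=p_1p_1'+p_2+p_2'$ on $\mathbb R^2\times\mathbb R^2$ is not tame.*

*Proof.* Consider the integer points $(i,j)$ with $1\le i\le m$ and $1\le j\le2m^2$, and the lines $j=ai+b$ with integers $1\le a\le m$ and $1\le b\le m^2$. These $3m^3$ objects have $m^4$ incidences. A point lies on a line exactly when
$$H\big((i,-j),(a,b+\tfrac12)\big)>0>H\big((i,-j),(a,b-\tfrac12)\big),$$
and neither value is ever zero. If $H$ is tame, incidence is therefore determined by $2L$ strict comparisons, each between a number attached to the point and a number attached to the line.

For each comparison, list the objects in increasing order, breaking ties arbitrarily, and write their positions as binary strings of length $\ell=\lceil\log_2(3m^3)\rceil$. The *type* of a point–line pair records, for each comparison, the longest common prefix of the two strings and which string is larger.

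The pairs of a given type form a product set. Each object occurs in at most $\ell^{2L}$ of these sets, since the object and the prefix lengths determine the type. If such a set contains an incidence, it consists of incidences. It then has only one point or only one line, and hence no more pairs than objects. It follows that $m^4\le3m^3\ell^{2L}$, which is false for large $m$. ■

**Lemma 4.** *Let $\varphi(x,y)$ be analytic near $(x^0,y^0)$, with $\nabla_x\varphi\neq0$. Here $x$ and $y$ are vectors, and $y$ may be absent. Suppose that, near $(x^0,y^0,\varphi(x^0,y^0))$, the function $F=z-\varphi(x,y)$ is tame in the two blocks $x$ and $\eta=(y,z)$. Then, locally, the direction of $\nabla_x\varphi$ does not depend on $y$, and $\varphi$ depends on $x$ only through $f(x)=\varphi(x,y^0)$.*

*Proof.* Suppose that at some point $\partial_{y_j}\nabla_x\varphi$ is not parallel to $\nabla_x\varphi$. Work at the zero $(x,\eta)$ of $F$ above that point. Choose $v$ orthogonal to $\nabla_x\varphi$ but not to $\partial_{y_j}\nabla_x\varphi$. Let $w=(e_j,\partial_{y_j}\varphi)$, where $e_j$ is the $j$th unit vector. Then $\nabla_xF\cdot v=\nabla_\eta F\cdot w=0$. After rescaling $v$, the mixed second derivative of $F$ in the directions $v$ and $w$ equals 1.

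Let $\kappa$ and $\kappa'$ be the second derivatives of $F$ in the directions $v$ and $w$, respectively. Choose $v',w'$ with $\nabla_xF\cdot v'=\nabla_\eta F\cdot w'=1$, and set
$$x_t(p)=x+tp_1v+t^2\big(p_2-\tfrac\kappa2p_1^2\big)v',\qquad \eta_t(p')=\eta+tp_1'w+t^2\big(p_2'-\tfrac{\kappa'}2p_1'^2\big)w'.$$
Taylor's formula gives
$$F(x_t(p),\eta_t(p'))=t^2H(p,p')+o(t^2).$$
On any finite product set, for small $t$, the left side has the sign of $H$ wherever $H\ne0$. So $H$ is tame, contradicting Lemma 3.

The unit vector in the direction of $\nabla_x\varphi$ thus has zero derivative in $y$, and $\nabla_x\varphi(x,y)$ is parallel to $\nabla f(x)$. Taking $f$ as one of a system of local coordinates for $x$ proves the last claim. ■

**Lemma 5.** *Let $x,y,z$ be scalars. Let $\varphi(x,y)$ be analytic near the origin, with $\varphi(0,0)=0$ and nonzero partial derivatives. If $F=z-\varphi(x,y)$ is tame in the three variables near the origin, then locally $\varphi_x/\varphi_y=h_1(x)/h_2(y)$ for nonvanishing analytic functions $h_1,h_2$.*

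*Proof.* For $\zeta=(x_1,x_2,x_3,y_1)$ in a small open cube $O$ around 0, define analytic functions $y_2(\zeta)$ and $y_3(\zeta)$ implicitly by
$$z_{12}=z_{21},\qquad z_{13}=z_{31},\qquad\text{where }z_{ij}=\varphi(x_i,y_j). \tag{4}$$
We shall prove the Thomsen condition $z_{23}=z_{32}$.

Choose compact intervals $X,Y,Z$ around 0 such that $F$ is tame on $X\times Y\times Z$, $X^3\times Y\subset O$, the partial derivatives of $\varphi$ do not vanish on $X\times Y$, and $\varphi(X\times Y)\subset\operatorname{int}Z$.

*Step 1: Passing to ranks.* Divide each interval into $n$ equal cells and apply Definition 4 to the midpoints. After a small perturbation, each of the $3L$ summands is injective. Attach to each midpoint its *rank vector* in $(0,1]^L$. The $l$th entry is the rank of the midpoint's value under the relevant summand of $D^l$, divided by $n$.

For $p\in(0,1]^3$, let $D_n^l(p)$ be the sum over $i=1,2,3$ of the $\lceil np_i\rceil$th smallest value of the $i$th summand of $D^l$. Then $D_n^l$ is additive, nondecreasing and nowhere zero. At the ranks of three midpoints it equals $D^l$.

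Pass to a subsequence with two properties. First, the sign of $D_n^l(p)$ is eventually constant for every $l$ and every rational $p$. Second, in each of $X,Y,Z$, the joint law of a uniformly chosen midpoint and its rank vector converges weakly. Under each limit law, the position is uniform on its interval and each rank is uniform on $[0,1]$. Denote the conditional laws of the rank vector given the position by $\nu_x$, $\nu'_y$ and $\nu''_z$.

Write $p\ll p'$ if all three coordinates are strictly ordered. Within $(0,1)^3$, let $P_+^l$ consist of the points $p\gg r$ for some rational $r$ with eventual sign $+$. Let $P_-^l$ consist of the points $p\ll r$ for some rational $r$ with eventual sign $-$. These sets are open and disjoint, $P^l_+$ is closed upwards, and $P^l_-$ is closed downwards. Each point of $P_\pm^l$ has a neighborhood on which $\pm D_n^l>0$ for all large $n$.

Let $B^l$ be the rest of $(0,1)^3$. It contains no two points $p\ll p'$, since a rational point strictly between them has an eventual sign. Call $p\in B^l$ *simple* if it is the only point of $B^l$ on each of the three coordinate lines through it. Raising one coordinate of a simple point leads into $P_+^l$, and lowering one leads into $P_-^l$.

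The pairs $(p_1,p_2)$ above which $B^l$ has more than one point form a null set. Indeed, along a line $p_1-p_2=\text{const}$, the intervals spanned by the fibers of $B^l$ have disjoint interiors, because $B^l$ has no strictly ordered points. Only countably many of them are nondegenerate, and Fubini's theorem applies. The same holds for the other two pairs of coordinates.

*Step 2: The surface $F=0$ is carried into the sets $B^l$.* Draw $(x,y)$ uniformly from $X\times Y$ and put $z=\varphi(x,y)$. Then draw $a\sim\nu_x$, $b\sim\nu_y'$ and $c\sim\nu_z''$, conditionally independently. Each pair among $x,y,z$ has an absolutely continuous law. We claim that almost surely $(a^l,b^l,c^l)\in B^l$ for some $l$.

Almost surely, all ranks lie in $(0,1)$, and for every open rational box $R''$ containing $c$ the point $z$ is a Lebesgue density point of $Z(R'')=\{z':\nu''_{z'}(R'')>0\}$. The corresponding statements hold for $x$ and $y$. Take such a realization, and suppose that $(a^l,b^l,c^l)\notin B^l$ for all $l$. There are then open rational boxes $R\ni a$, $R'\ni b$ and $R''\ni c$ such that, for large $n$, each $D^l$ has constant sign on the triples of midpoints whose rank vectors lie in these boxes.

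Choose open intervals $W_-$ below $z$ and $W_+$ above $z$, at positive distance from $z$, that meet $Z(R'')$ in sets of positive measure. Choose open intervals $U\ni x$ and $V\ni y$ such that $\varphi(U\times V)$ lies between $W_-$ and $W_+$. The open sets $U\times R$, $V\times R'$ and $W_\pm\times R''$ have positive mass under the limit laws. For large $n$, each therefore contains a midpoint together with its rank vector. This gives two triples at which $F$ has opposite signs while every $D^l$ has the same sign, contrary to Definition 4. The claim follows.

*Step 3: Extracting functions.* The joint law of $(x,a)$ and $(z,c)$ is absolutely continuous with respect to the product of the two limit laws, and likewise for the other pairs. Hence each pair among $a^l,b^l,c^l$ has an absolutely continuous law. By Steps 1 and 2, there is an $l$ for which $(a^l,b^l,c^l)$ is simple with positive probability. Fix this $l$, keep only this coordinate of the rank vectors, and drop the superscript.

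Given $x,y$ and two of $a,b,c$, at most one value of the third makes the triple simple. By conditional independence, almost surely on the event that the triple is simple, $a,b,c$ are atoms of $\nu_x,\nu'_y,\nu''_z$.

Every atom is a quantile of some rational order, and quantiles depend measurably on the position. As there are countably many triples of orders, we obtain measurable functions $a(x),b(y),c(z)$, defined on measurable sets where their values are atoms, and a set $E\subseteq X\times Y$ of positive measure such that
$$\big(a(x),b(y),c(\varphi(x,y))\big)\ \text{ is simple for all }(x,y)\in E.$$
Every level set of $c(\cdot)$ is null, since otherwise the uniform law of the rank would have an atom. By Fubini's theorem, $\{(z,z'):c(z)=c(z')\}$ is null in $\mathbb R^2$.

*Step 4: Cancellation.* Suppose that (4) holds and that $(x_i,y_j)\in E$ for all $i\neq j$. We claim that $c(z_{23})=c(z_{32})$.

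Write $a_i=a(x_i)$, $b_j=b(y_j)$ and $p_{ij}=(a_i,b_j,c(z_{ij}))$. These six points are simple. If the claim fails, we may assume by symmetry that $c(z_{23})<c(z_{32})$. Replace the third coordinates of $p_{23}$ and $p_{32}$ by a common value strictly between them. Then $p_{23}\in P_+$ and $p_{32}\in P_-$.

Next, raise $b_2$ and $a_3$ and lower $a_2$ and $b_3$, by so little that these two inclusions persist. Each of the other four points changes in exactly one coordinate, so $p_{12},p_{31}\in P_+$ and $p_{21},p_{13}\in P_-$. For large $n$,
$$D_n(p_{12})+D_n(p_{23})+D_n(p_{31})>0>D_n(p_{21})+D_n(p_{32})+D_n(p_{13}).$$
But $D_n$ is additive, and the two sides use the same values in each coordinate. They are therefore equal, a contradiction.

*Step 5: Conclusion.* Let $(\bar x,\bar y)$ be an interior density point of $E$. At $\bar\zeta=(\bar x,\bar x,\bar x,\bar y)$, each of the six maps $\zeta\mapsto(x_i,y_j)$, $i\ne j$, takes the value $(\bar x,\bar y)$. Each is a submersion there, because $\partial y_j/\partial y_1=1$. So $\bar\zeta$ is a density point of all six preimages of $E$, and their intersection has positive measure.

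By Steps 3 and 4, the map $\zeta\mapsto(z_{23},z_{32})$ sends this intersection into a null set. Its derivative must then have rank below 2 on a set of positive measure, and by analyticity on all of $O$. Since $\partial z_{23}/\partial y_1\ne0$ at $\zeta=0$, it follows that $z_{32}$ is a function of $z_{23}$ near 0. The two coincide on the hyperplane $x_2=x_3$, where $z_{23}$ takes all values near 0. Hence
$$\varphi(x_2,y_3)=\varphi(x_3,y_2)\quad\text{near }\zeta=0.$$

Differentiate in $x_3$ at $x_3=x_1$. There $y_3=y_1$, and (4) gives $\partial y_3/\partial x_3=(\varphi_x/\varphi_y)(x_1,y_1)$. Thus
$$\frac{\varphi_x}{\varphi_y}(x_1,y_1)=\frac{\varphi_x(x_1,y_2)}{\varphi_y(x_2,y_1)}.$$
Finally, choose $x_2$ so that $\varphi(x_2,y_1)=0$. By (4), also $\varphi(x_1,y_2)=0$. Then $x_2$ is an analytic function of $y_1$ alone and $y_2$ is an analytic function of $x_1$ alone, which proves the lemma. ■

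*Proof of Theorem 2.* Assume (i). By Lemma 2, $F$ is tame near $\theta^0$. We shrink this neighborhood whenever necessary.

Fix a player $i$. Choose a coordinate $z$ of another player with $\partial F/\partial z\ne0$. By the implicit function theorem, $F$ or $-F$ has the sign of $z-\varphi(\theta_i,y)$, where $y$ collects the remaining coordinates. By Lemma 4, the sign of $F$ depends on $\theta_i$ only through an analytic scalar $t_i(\theta_i)$, whose gradient at $\theta_i^0$ is a nonzero multiple of $\nabla_iF(\theta^0)$. Normalize $t_i(\theta_i^0)=0$.

Do this for each player, and restrict $\theta_i$ to an analytic curve through $\theta_i^0$ parametrized by $t_i$. The restricted function is tame and has nonzero partial derivatives. Moving the players to these curves one at a time, at constant $t_i$, does not change the sign of $F$. So $F$ or $-F$ has the sign of a tame function
$$t_N-\varphi(t_1,\dots,t_{N-1}),$$
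where $\varphi$ now denotes a new analytic function with nonzero partial derivatives $\varphi_i$.

We claim that $\nabla\varphi$ is parallel to $(h_1(t_1),\dots,h_{N-1}(t_{N-1}))$ for some nonvanishing analytic functions $h_i$. For $N=2$ this is trivial, and for $N=3$ it is Lemma 5.

For $N\ge4$, apply Lemma 4 with $x=(t_i,t_j)$, for distinct $i,j<N$. It shows that $\varphi_i/\varphi_j$ depends only on $t_i$ and $t_j$, and we finish by the classical separability argument. For distinct $i,j,k<N$, the ratio $\varphi_k/\varphi_j$ does not depend on $t_i$. Hence $\partial_i\ln|\varphi_i/\varphi_j|$ is the same for all $j\ne i$. As there are at least two such $j$, it depends on $t_i$ alone. Let $h_i$ have this logarithmic derivative, with $h_i(0)=\varphi_i(0)$. Then $(\varphi_i/h_i)/(\varphi_j/h_j)$ has zero gradient and equals 1 at the origin. This proves the claim.

Let $H_i$ be a primitive of $h_i$. By the claim, $\varphi=\chi\big(\sum_{i<N}H_i(t_i)\big)$ for an analytic function $\chi$ with $\chi'\neq0$. Therefore $F$ or $-F$ has the sign of
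$$\chi^{-1}\big(t_N(\theta_N)\big)-\sum_{i<N}H_i\big(t_i(\theta_i)\big).$$
Each summand is analytic with nonzero gradient, which gives (ii). ■
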